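# Finite-Event Safe Stabilization of the Stefan PDE System with Actuator Dynamics under a Fixed Nonovershooting Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how few events are needed when the nonovershooting control of the Stefan system is applied through Zero-Order Hold (ZOH). The feedback law is left unchanged, and only the event times are designed. Safety means that the heat flux and the energy deficit stay nonnegative. For an actuator made of $m$ integrators, we prove that $m+2$ events in total give safety and the best exponential rate of any safe input, under an explicit gain condition. The condition holds for all positive gains if the actuator starts at rest. From any other state that admits a safe input, it holds once the gains are scaled up sufficiently. From rest, no piecewise constant input stabilizes with fewer events. For $m=1$ we find the exact set of initial states that admit a safe schedule and the largest dwell-time achievable on that whole set. For $m=2$ we give gains and an initial state for which the continuous-time law is safe but no schedule is.

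## I. Introduction

Safety requirements in control systems are commonly expressed as the nonnegativity of Control Barrier Functions (CBFs) [1]. When a CBF has relative degree above one, auxiliary barriers are introduced by backstepping, as in nonovershooting control [2]. Koga and Krstic [3] applied this method to the Stefan model of melting, with one or two integrators between the voltage and the heat flux. Later continuous-time designs treat high-order interface dynamics [4] and tracking [5].

Event-triggered control [6] implements a feedback law by holding its value between selected instants. For the Stefan system without actuator dynamics, a sampled-data design is given in [7] and event-triggered designs in [8], [9]. The closest work to the present one is by Koga, Demir, and Krstic [10], who treat a first-order actuator. They apply ZOH to the law of [3] and trigger so that an auxiliary barrier stays nonnegative, obtaining safety, exponential stability, and a minimum dwell-time. They also point out that a necessary condition on the sampling schedule is not known in the presence of actuator dynamics.

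These designs keep generating events for all time. Finite settling under ZOH is classical when the gain is designed for the sampling period, as in deadbeat control [11]. For a given gain, sampling instants have been optimized to enlarge the average inter-event time [12]. Safety under ZOH has also been obtained by adjusting the controller [13]. We ask whether a *given* law can be made to settle exactly and safely by timing alone. Without actuator dynamics the answer is visible in the scalar energy recursion of [7]: with gain $c$, a hold of length $1/c$ removes the energy error. With actuator dynamics, several coupled polynomial equations in the event times must be solved under state constraints. We know of no earlier result on this problem.

The contributions are as follows.

1. For an $m$-th order actuator and under the gain condition (11), a safe stabilizing schedule with $m+2$ events exists. From rest this number is minimal, even if the held values may be chosen freely (Theorem 2).
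2. For $m=1$, the bound $c_1$ imposed in [10] on the initial ratio of flux to energy deficit can be raised to $c_1+c_2+\sqrt{c_1^2+c_2^2}$, and no further. An explicit mechanism covers this range with at most three events and the best uniform dwell-time (Theorem 1). We also give sharp necessary bounds on the holding times (Proposition 1).
3. For $m=2$ and suitable gains, no triggering mechanism is safe on the whole CBF set of [3] (Theorem 3).
4. The finite schedules attain the best decay exponent of any safe input (Theorem 4).

The main proof uses two classical tools: Rolle-type counting of sign changes, as for B-splines [14], and the projection form of Brouwer's theorem, as for variational inequalities [15].

## II. Stefan Model and Constraints

The liquid occupies $[0,s(t)]$ in a material of length $L$, and its temperature satisfies

$$T_t=\alpha T_{xx},\quad -kT_x(0,t)=q(t),\quad T(s(t),t)=T_{\rm m},\quad \dot s=-\beta T_x(s(t),t), \tag{1}$$

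with $\alpha,\beta,k>0$, $s(0)=s_0$, and $T(x,0)=T_0(x)$. The heat flux is driven by the input $U$ through $m\ge1$ integrators:

$$q^{(m)}(t)=U(t). \tag{2}$$

The model is valid while $T\ge T_{\rm m}$ and $0<s<L$. For a setpoint $s_{\rm r}$, put $h=T-T_{\rm m}$ and define the energy deficit

$$\sigma(t)=\frac k\beta\,(s_{\rm r}-s(t))-\frac k\alpha\int_0^{s(t)}h(x,t)\,dx. \tag{3}$$

With $n=m+1$, differentiation along (1)–(2) gives

$$\dot\sigma=-q,\qquad \sigma^{(n)}=-U. \tag{4}$$

The two imposed CBFs of [3], [10] are $h_1=\sigma$ and $h_2=q$. We call a locally bounded input **safe** if the solution of (4) satisfies $h_1\ge0$ and $h_2\ge0$ for all $t\ge0$.

**Assumption 1.** $0<s_0<L$, $T_0\in C^1([0,s_0])$, $T_0\ge T_{\rm m}$, and $T_0(s_0)=T_{\rm m}$.

**Assumption 2.** $s_{\rm r}<L$ and $\sigma(0)>0$.

**Assumption 3.** The first nonzero number among $q(0),\dots,q^{(m-1)}(0)$, if there is one, is positive.

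If all these numbers vanish, the actuator starts **at rest**. Assumption 3 and $\sigma(0)\ge0$ are necessary for a safe input to exist. If $\sigma(0)=0$, the only safe motion is $q\equiv0$. Assumptions 1–3 are in force throughout.

**Lemma 1** ([3, Lemmas 1 and 2]). *Under a safe input, (1) has a unique classical solution, and $h\ge0$, $\dot s\ge0$, and $s_0\le s\le s_{\rm r}$.*

We call an input **stabilizing** if

$$\Phi(t)=\int_0^{s(t)}h(x,t)^2dx+(s(t)-s_{\rm r})^2+\sum_{i=0}^{m-1}q^{(i)}(t)^2$$

tends to zero. By (3), this requires $\sigma(t)\to0$.

## III. Event-Triggered Control Design

Let $c_1,\dots,c_n>0$ be gains, and write $\prod_{i=1}^n(z+c_i)=z^n+\sum_{i<n}a_iz^i$. The nonovershooting law is

$$U^*=\sum_{i=0}^{n-1}a_i\sigma^{(i)}=a_0\sigma-\sum_{i=1}^m a_iq^{(i-1)}. \tag{5}$$

For $m=1,2$ this is the law of [3]. With $D=d/dt$, it satisfies $U^*-U=\prod_i(D+c_i)\sigma$.

A **schedule** is a sequence of events $0=t_0<t_1<\cdots$ that is finite or tends to infinity. The initial event is included in all counts. The applied input is

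$$U(t)=U^*(t_j),\qquad t\in[t_j,t_{j+1}), \tag{6}$$

and the last value of a finite schedule is held forever. The **dwell-time** is $\inf_j(t_{j+1}-t_j)$.

Our dwell-time is a zero of a polynomial. Let $(\mathcal Jf)(y)=\int_0^yf$, and define

$$\Lambda_0=1,\qquad \Lambda_i=(1-c_i\mathcal J)\Lambda_{i-1},\quad 1\le i\le n. \tag{7}$$

Each $\Lambda_i$ equals $1$ at the origin, and $\Lambda_1(1/c_1)=0$. For $i\ge2$, $\Lambda_i$ is negative at the first positive zero of $\Lambda_{i-1}$. Hence $\Lambda_n$ has a first positive zero $\tau$, and

$$\Lambda_i>0\ \text{ on }[0,\tau]\quad\text{for all } i<n. \tag{8}$$

On $[0,\tau]$ we also have $\Lambda_i\le1$, so (7) gives $\tau\ge1/(c_1+\dots+c_n)$. For equal gains $c$, $\Lambda_n(y)$ is the $n$-th Laguerre polynomial evaluated at $cy$.

### A. Triggering Condition for a First-Order Actuator

For $m=1$, define

$$r_\pm=c_1+c_2\pm\sqrt{c_1^2+c_2^2}.$$

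Then $r_++r_-=2a_1$, $r_+r_-=2a_0$, and $r_+>2r_->0$. Also $\Lambda_2(y)=(1-r_+y/2)(1-r_-y/2)$, so $\tau=2/r_+$.

If $\sigma(t_j)>0$, put $r=q(t_j)/\sigma(t_j)$ and let $t_{j+1}$ be the first later time at which

$$\begin{cases}q=r_+\sigma,&\text{if }0\le r<r_-,\\ q=r_-\sigma,&\text{if }r_-<r<r_+,\\ q=0,&\text{if }r\in\{r_-,r_+\}.\end{cases} \tag{9}$$

If $\sigma(t_j)=0$, no further event is generated.

### B. Triggering Condition for an Actuator of Any Order

For general $m$, events are generated when the energy deficit crosses $n$ levels:

$$t_j=\inf\{t\ge0:\sigma(t)\le\sigma_j\},\qquad \sigma(0)>\sigma_1>\dots>\sigma_n=0. \tag{10}$$

Theorem 2 shows that suitable levels exist. Let $\bar\sigma$ be the polynomial obtained by holding the first value $\bar U=U^*(0)$ forever, and let

$$\bar q(t)=-\dot{\bar\sigma}(t)=\sum_{i<m}q^{(i)}(0)\frac{t^i}{i!}+\bar U\frac{t^m}{m!}.$$

The **gain condition** is

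$$\bar q\ge0\ \text{ on }[0,\tau],\qquad \bar q(\tau)>0,\qquad \bar q^{(i)}(\tau)\ge0\quad(1\le i\le m). \tag{11}$$

**Lemma 2.** *Condition (11) holds in each of the following cases.*

*(a) $q^{(i)}(0)\ge0$ for all $i<m$, and $U^*(0)\ge0$. This includes an actuator at rest with arbitrary positive gains.*

*(b) The initial state is fixed, and the gains are $\gamma c_1,\dots,\gamma c_n$ with $\gamma$ sufficiently large.*

*Proof.* In case (a), $\bar q$ has nonnegative coefficients. It is not identically zero, because at rest $\bar U=a_0\sigma(0)>0$.

In case (b), $\tau$ is replaced by $\tau/\gamma$, and $\bar U=\gamma^na_0\sigma(0)+O(\gamma^{n-1})$ is positive. By Assumption 3, $\sum_{i<m}q^{(i)}(0)t^i/i!$ is nonnegative on a fixed interval starting at zero. Thus $\bar q\ge0$ on $[0,\tau/\gamma]$ for large $\gamma$. Finally, for $0\le i\le m$, the number $\bar q^{(i)}(\tau/\gamma)$ is asymptotic to a positive multiple of $\gamma^{i+1}$. ∎

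## IV. Closed-Loop Analysis and Main Results

### A. Exact Limits for a First-Order Actuator

**Theorem 1.** *Let $m=1$, and consider (1)–(2) under the control (5)–(6).*

*(i) If $q(0)\le r_+\sigma(0)$, the mechanism (9) is safe, generates at most three events, and has dwell-time at least $\tau=2/r_+$. After the last event, $\sigma\equiv q\equiv0$.*

*(ii) If $q(0)>r_+\sigma(0)$, no schedule is safe.*

*(iii) If $q(0)=r_+\sigma(0)$, every safe schedule has $t_1=\tau$. Hence the dwell-time in (i) cannot be increased.*

*Proof.* The quantity $E=q^2+2U\sigma$ is constant during a hold. At the start of the hold it equals $(q-r_-\sigma)(q-r_+\sigma)$.

(i) If $r=q(t_j)/\sigma(t_j)$ equals $r_\pm$, then $E=0$ and

$$\sigma(t_j+y)=\sigma(t_j)(1-ry/2)^2,\qquad q(t_j+y)=q(t_j)(1-ry/2). \tag{12}$$

Both vanish at $y=2/r\ge\tau$, and the event at that time sets $U=0$. It remains to show that in the other two cases the first hold reaches its target line safely, with $\sigma>0$, and not before time $\tau$.

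Let $0\le r<r_-$, so that $E>0$. If $U\ge0$, then $q$ is nonnegative, nondecreasing, and not identically zero. If $U<0$, then $q^2\ge E$ as long as $\sigma\ge0$. In either case the continued hold reaches $\sigma=0$ with $q=\sqrt E>0$, and $q\ge0$ until then. It therefore meets the line $q=r_+\sigma$ earlier.

Let $r_-<r<r_+$, so that $E<0$. Then $U<0$ and $\sigma\ge E/(2U)>0$ throughout the hold. Hence the line $q=r_-\sigma$ is met before $q$ reaches zero.

For the dwell-time, normalize $\sigma(0)=1$ and fix $0<t<\tau$. Under the first hold, $(\sigma(t),q(t))$ is affine in $r$. By (12), $q(t)>r_-\sigma(t)$ for $r=r_\pm$, hence for all $r$ between them. For $r=r_-$, by (12), and for $r=0$, where $q=a_0t$ and $\sigma=1-a_0t^2/2$, we have $\sigma(t)>0$ and

$$\frac{q(t)}{\sigma(t)}<\frac{r_-}{1-r_-/r_+}<r_+.$$

Thus $q(t)<r_+\sigma(t)$ for all $r\in[0,r_-]$. No event occurs in $(0,\tau)$.

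(ii) Let $\mathcal B=\{q>0,\ q>r_+\sigma\}$. In $\mathcal B$,

$$-U^*>(a_1-a_0/r_+)q=r_+q/2.$$

Consider a hold that starts in $\mathcal B$, for as long as $q>0$. The flux decreases, so $-U>r_+q/2>a_1q/2$. Since $a_1^2>2a_0$, it follows that $\dot U^*=-a_0q-a_1U>0$.

The state also remains in $\mathcal B$. This is clear once $\sigma\le0$. While $\sigma>0$, we have $E>0$ and $D(q/\sigma)=(E-U\sigma)/\sigma^2>0$.

Consequently, for every schedule, $U^*(0)\le U<0$ as long as $q>0$. Hence $q(t)\ge q(0)+U^*(0)t$ up to $\bar t=q(0)/|U^*(0)|$, and

$$\sigma(\bar t)\le\sigma(0)-\frac{q(0)^2}{2|U^*(0)|}=-\frac{E(0)}{2|U^*(0)|}<0. \tag{13}$$

(iii) By (12), an event in $(0,\tau)$ restarts the loop from a state covered by (ii). If there is no event in $(0,\tau]$, then $q$ becomes negative. ∎

**Remark 1.** The continuous-time law is safe exactly when $q(0)/\sigma(0)\le c_{\max}$, where $c_{\max}=\max\{c_1,c_2\}$. This follows from $(D+c_{\min})(c_{\max}\sigma-q)=0$. Since $r_+>2c_{\max}$, well-timed ZOH is safe on more than twice the range of the law it implements.

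**Remark 2.** The failure in (ii) can be an overshoot of the interface itself. Suppose $T_0-T_{\rm m}\le K(s_0-x)$ and $q(0)\le kK$. Since $0\le q\le q(0)$ on $[0,\bar t]$, the comparison estimate [3, Lemma 4] gives $h\le K(s-x)$ there. By (3) and (13), the interface passes $s_{\rm r}$ under every schedule if $E(0)/|U^*(0)|>kKs_{\rm r}^2/\alpha$.

The next result gives necessary conditions on the schedule, which [10] leaves open. It also shows the cost of keeping the auxiliary barrier $h_3=c_1\sigma-q$ nonnegative, as the mechanism of [10] does.

**Proposition 1.** *Let $m=1$. In a safe schedule, every hold that starts with $\sigma>0$ lasts at most $2/r_-$. If also $h_3\ge0$ for all time, there are infinitely many events, and*

$$t_{j+1}-t_j\le\frac1{c_1}+\frac2{c_2}\qquad\text{for all }j.$$

*Each bound is attained by a hold that respects the corresponding constraints.*

*Proof.* Normalize $t_j=0$, $\sigma(0)=1$, and $q(0)=r$. The held state at time $2/r_-$ is affine in $r$. Evaluating it at $r=0$ and $r=r_-$ gives

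$$(q,\sigma)(2/r_-)=(1-r/r_-)\,(r_+,\ 1-r_+/r_-).$$

The two entries have opposite signs unless $r=r_-$. In that case, by (12), the hold is safe exactly up to time $2/r_-$.

If $h_3\ge0$, then $\dot\sigma\ge-c_1\sigma$, so $\sigma$ never vanishes. Put $y=1/c_1+2/c_2$. Expanding the held trajectory gives

$$c_2h_3(2/c_2)+c_1q(y)=a_0\sigma(0)-a_1q(0)-U=0.$$

In a hold longer than $y$, both terms on the left vanish. The nonnegative affine function $q$ then has an interior zero, so $q\equiv0$ and $U=0$. This contradicts $U=a_0\sigma(0)>0$.

For equality, choose $r=a_0y/(a_1y-1)>0$, so that $q(y)=0$ and $U<0$. Then $h_3$ is convex and has a double zero at $2/c_2$. Thus $h_2,h_3\ge0$ on $[0,y]$. ∎

### B. Minimum Number of Events for Any Order

**Theorem 2.** *Let $m\ge1$ and $n=m+1$, and consider (1)–(2).*

*(i) Under the gain condition (11), the control (5)–(6) has a safe schedule with exactly $m+2$ events $t_0,\dots,t_n$, after which $\sigma\equiv q\equiv0$. Its dwell-time is at least $\tau$, and $t_n$ is bounded by a constant depending only on the gains. The schedule is generated by a mechanism of the form (10).*

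*(ii) If the actuator starts at rest, no piecewise constant input with fewer than $m+2$ events is stabilizing, whatever values it holds.*

The proof uses two lemmas. We say that $f$ has **$p$ alternations** on $[a,b]$ if there are points $a<y_1<\dots<y_p<b$ with $(-1)^if(y_i)>0$. Note that the first sign is negative.

**Lemma 3.** *Let $f$ be continuous and piecewise polynomial on $[a,b]$, with $f(a)\ge0$, $f(b)=0$, and $p$ alternations. If $p=0$, assume $f(a)>0$. Then $(D+c)f$ has $p+1$ alternations for every real $c$.*

*Proof.* Put $y_0=a$ and $y_{p+1}=b$. The increment of $e^{ct}f$ over $[y_{i-1},y_i]$ has the strict sign $(-1)^i$. Its derivative therefore has that sign on an open subinterval. ∎

We pass from the closed-loop operator to $D^n$ by removing one gain at a time. Define

$$G_i=D^i\prod_{l>i}(D+c_l)\,\sigma\quad(0\le i\le n),\qquad R_i=D^{i-1}\prod_{l>i}(D+c_l)\,\sigma\quad(1\le i\le n).$$

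Each $R_i$ involves at most $n-1$ derivatives of $\sigma$, so it is continuous across events. Moreover,

$$G_0=U^*-U,\qquad G_n=-U,\qquad \dot R_i=G_i,\qquad G_{i-1}=G_i+c_iR_i. \tag{14}$$

**Lemma 4.** *If $\sigma$ is a polynomial of degree at most $n$, then for all $t$ and $y$,*

$$G_0(t-y)=G_n\Lambda_n(y)+\sum_{i=1}^nc_iR_i(t)\Lambda_{i-1}(y). \tag{15}$$

*Proof.* Put $g_i(y)=G_i(t-y)$. By (14), $g_{i-1}=(1-c_i\mathcal J)g_i+c_iR_i(t)$. Iterate this relation, using (7) and the fact that $g_n$ is constant. ∎

*Proof of Theorem 2.* (ii) Let $t_N$ be the last event. After $t_N$, $\sigma$ is a polynomial tending to zero, so it vanishes identically. Apply Lemma 3 with $c=0$ successively to $\sigma,\dot\sigma,\dots,\sigma^{(n-1)}$ on $[0,t_N]$. It follows that $\sigma^{(n)}=-U$ has $n$ alternations, so $N\ge n$. This is the minimal support property of B-splines [14].

(i) For each choice of $n$ holding times, exactly one piecewise constant input brings (4) to zero. We will choose the times so that this input coincides with (6).

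*Step 1: the state at time $\tau$.* Apply (15) to $\bar\sigma$ with $t=y=\tau$. Since $G_0(0)=0$ and $\Lambda_n(\tau)=0$,

$$\sum_{i=1}^nc_iR_i(\tau)\Lambda_{i-1}(\tau)=0.$$

For $i\ge2$ we have $-R_i=D^{i-2}\prod_{l>i}(D+c_l)\bar q$. By (11), this is nonnegative at $\tau$, and positive when $i=2$. Thus (8) gives $R_1(\tau)>0$.

Let $f_i=\prod_{l=2}^i(1+D/c_l)\bar\sigma$, with $f_1=\bar\sigma$. Again by (11), $f_i(\tau)-f_{i-1}(\tau)=\dot f_{i-1}(\tau)/c_i\le0$. Since $f_n$ is a positive multiple of $R_1$,

$$f_i(\tau)>0,\qquad 1\le i\le n. \tag{16}$$

Fix $\eta\in(0,\tau]$ such that $R_1$, computed from $\bar\sigma$, is positive on $[\tau,\tau+\eta]$.

*Step 2: candidate trajectories.* For $\ell\in(0,\infty)^n$, put $t_j=\tau+\ell_1+\dots+\ell_j$. Let $I_1=[\tau,t_1]$ and $I_j=[t_{j-1},t_j]$ for $j\ge2$. For $t\ge\tau$ define

$$\sigma(t)=\sum_{j=1}^nw_j(t_j-t)_+^n,\qquad\text{where }\ \sigma^{(i)}(\tau)=\bar\sigma^{(i)}(\tau)\quad(0\le i<n).$$

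These conditions form a Vandermonde system with distinct positive nodes $t_j-\tau$. They determine $w$ as a continuous function of $\ell$. From now on, $q=-\dot\sigma$, $G_i$, and $R_i$ refer to this function, and $U_j$ is the value of $-\sigma^{(n)}$ inside $I_j$. Define the continuous functions

$$F_1(\ell)=U_1-\bar U,\qquad F_j(\ell)=\min_{0\le i\le n}(-1)^jG_i(t_{j-1}^+)\quad(2\le j\le n).$$

Call $\ell$ **admissible** if $F_j(\ell)\ge0$ for all $j$. In Steps 3–5, $\ell$ is admissible.

*Step 3: safety.* We have $U_1\ge\bar U\ge0$. With (11), this shows that $q$ and all its derivatives are nonnegative inside $I_1$, and that $q\ge\bar q$ there.

Suppose $q$ were negative somewhere. Applying Lemma 3 to $q,\dot q,\dots,q^{(n-2)}$ on $[\tau,t_n]$ would give $n$ alternations of $q^{(n-1)}$. This is impossible, because $q^{(n-1)}$ has $n$ constant pieces and the first is nonnegative. Hence $q\ge0$, and $\sigma(t)=\int_t^{t_n}q\ge0$ on $[\tau,t_n]$.

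*Step 4: signs at the events.* We first show that

$$(-1)^jG_i\ge0\ \text{ inside }I_j,\qquad 1\le i,j\le n. \tag{17}$$

For $j=1$ this follows from Step 3, since $-G_i$ is a nonnegative combination of $q$ and its derivatives. For $j\ge2$, (14) gives $\dot G_n=0$ and $\dot G_{i-1}=\dot G_i+c_iG_i$ inside $I_j$. Each $(-1)^jG_i$ starts nonnegative because $F_j\ge0$. Downward induction on $i$ shows that it is nondecreasing and stays nonnegative.

By (17), every $R_i$ is monotone on every $I_j$. An alternation point of $\pm R_i$ can therefore be moved to an endpoint of its interval without changing its strict sign. This preserves the order of the points, since two points of opposite sign in one interval move to its two ends.

By (16), Lemma 3 applies $n-1$ times starting from $\sigma$, with $c=c_2,\dots,c_n$. Thus $R_1$ has $n-1$ alternations. Since $R_1(\tau)>0$ and $R_1(t_n)=0$, they must be carried by $t_1,\dots,t_{n-1}$.

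For $i\ge2$, the function $-R_i$ is obtained from $q$ by $n-2$ factors $D+c$ with $c\ge0$. All partial products are nonnegative at $\tau$ and vanish at $t_n$, and $q(\tau)>0$. By Lemma 3, $-R_i$ has $n-2$ alternations. Since $-R_i\ge0$ on $I_1$, they must be carried by $t_2,\dots,t_{n-1}$. Altogether,

$$(-1)^jR_i(t_j)\ge0\quad(1\le i,j\le n),\qquad\text{strictly if } i=1,\ j<n. \tag{18}$$

For $j\ge2$, insert (18) at $t_{j-1}$ into $G_{i-1}=G_i+c_iR_i$. At $t_{j-1}^+$ this gives

$$0\le F_j=(-1)^jG_0<(-1)^jG_1\le\dots\le(-1)^jG_n=|U_j|. \tag{19}$$

In particular $U_j\ne0$, and $F_j=0$ means exactly that $U_j=U^*(t_{j-1})$.

*Step 5: bounds on the lengths.* Suppose $j\ge2$ and $F_j=0$. Apply (15) to the polynomial piece on $I_j$, with $t=t_j$ and $y=\ell_j$:

$$0=|U_j|\Lambda_n(\ell_j)+\sum_{i=1}^nc_i(-1)^jR_i(t_j)\Lambda_{i-1}(\ell_j).$$

By (8) and (18), the right side is positive if $\ell_j<\tau$. If instead $F_1=0$, then $\sigma=\bar\sigma$ on $I_1$, and $R_1(t_1)<0$ forces $\ell_1\ge\eta$. Thus

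$$F_1=0\ \Rightarrow\ \ell_1\ge\eta,\qquad F_j=0\ \Rightarrow\ \ell_j\ge\tau\quad(j\ge2). \tag{20}$$

We next bound the lengths from above. Here $C$ denotes constants depending only on the gains. The polynomials $z^i\prod_{l>i}(z+c_l)$, $0\le i\le n$, vanish to distinct orders at zero. They therefore form a basis of the polynomials of degree at most $n$. For $j\ge2$, (19) then gives $|\sigma^{(i)}(t_{j-1})|\le C|U_j|$ for $i<n$. Taylor's formula and $0\le\sigma(t_j)\le\sigma(t_{j-1})$ yield

$$\frac{\ell_j^n}{n!}\le C+C\sum_{i<n}\frac{\ell_j^i}{i!},$$

which bounds $\ell_j$.

For $j=1$, put $S=\sum_{i=0}^m\bar q^{(i)}(\tau)>0$. By (11), all coefficients of $\bar q$ are bounded in absolute value by $CS$. Hence (5) at $t=0$ gives $\sigma(0)\le CS$. By Step 3,

$$S\min_{0\le i\le m}\frac{\ell_1^{i+1}}{(i+1)!}\le\int_{I_1}\bar q\le\sigma(0)\le CS.$$

So there is $B$, depending only on the gains, such that $\sum_j\ell_j<B$ for every admissible $\ell$.

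*Step 6: short candidates are admissible.* Fix $0<\varepsilon<\min\{\eta/B,1/n\}$ and let

$$\Delta=\Big\{\lambda\in\mathbb R^n:\lambda_j\ge\varepsilon,\ \sum_j\lambda_j=1\Big\}.$$

Take $\ell=\theta\lambda$ with $\lambda\in\Delta$. The rescaled function $y\mapsto\sigma(\tau+\theta y)$ has pieces of lengths $\lambda_j$ and initial derivatives $\theta^i\bar\sigma^{(i)}(\tau)$. As $\theta\to0$, its coefficients converge, uniformly on $\Delta$, to those for the initial data $(\bar\sigma(\tau),0,\dots,0)$.

Since $\bar\sigma(\tau)>0$, the argument of part (ii) shows that the $n$-th derivative of the limit has strict sign $(-1)^j$ on piece $j$. Every $\theta^nG_i$ converges to this derivative, and $\theta^n\bar U\to0$. By compactness of $\Delta$, there is $\theta_0\in(0,B)$ with $F_j(\theta_0\lambda)>0$ for all $j$ and all $\lambda\in\Delta$.

*Step 7: a fixed point.* Put $\mu=\min_jF_j$, and let $\Pi$ denote Euclidean projection. The continuous map

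$$(\lambda,\theta)\mapsto\Big(\Pi_\Delta\big(\lambda+F(\theta\lambda)\big),\ \Pi_{[\theta_0,B]}\big(\theta+\mu(\theta\lambda)\big)\Big)$$

sends the compact convex set $\Delta\times[\theta_0,B]$ to itself. By Brouwer's theorem it has a fixed point $(\lambda,\theta)$. Put $\ell=\theta\lambda$.

Step 6 gives $\mu>0$ at $\theta=\theta_0$, and Step 5 gives $\mu<0$ at $\theta=B$. So $\theta$ is interior and $\mu(\ell)=0$. Thus $\ell$ is admissible and $F_i(\ell)=0$ for some $i$. By (20), $\lambda_i\ge\eta/B>\varepsilon$.

The first fixed-point equation says that $\lambda$ maximizes $\lambda'\mapsto F(\ell)\cdot\lambda'$ on $\Delta$. If some $F_j(\ell)$ were positive, moving a little weight from coordinate $i$ to coordinate $j$ would increase this function. Hence $F(\ell)=0$.

*Step 8: the schedule.* Extend $\sigma$ by $\bar\sigma$ on $[0,\tau]$. Since $F_1=0$, the input equals $U^*(0)$ on $[0,t_1)$. By (19), it equals $U^*(t_{j-1})$ on $[t_{j-1},t_j)$ for $j\ge2$. After $t_n$ it equals $0=U^*(t_n)$. So this trajectory is generated by (6).

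Safety follows from (11) and Step 3. The dwell-time bound follows from $t_1>\tau$ and (20), and $t_n<\tau+B$. On each hold before $t_n$, $q$ is a nonzero nonnegative polynomial. Hence $\sigma$ is strictly decreasing on $[0,t_n]$, and the levels $\sigma_j=\sigma(t_j)$ realize the schedule through (10). ∎

**Remark 3.** Stability of the continuous-time law alone would not suffice. On the last nontrivial hold of any finite stabilizing schedule, $\sigma=w(t_N-t)^n$. Equation (6) then forces the length $y$ of that hold to solve $\sum_{i=0}^na_{n-i}(-y)^i/i!=0$, where $a_n=1$. For $m=1$ and a stable law with $a_1^2<2a_0$, this equation has no real root. The real poles of the nonovershooting design guarantee a root.

### C. An Obstruction for a Second-Order Actuator

For $m=1$, [10] provides a safe schedule with a uniform dwell-time from every state at which all CBFs are nonnegative. For $m=2$, the design of [3] adds the barriers $h_4=\dot h_3+c_2h_3$ and $h_5=\dot q+c_1q$. The corresponding statement is then false for every triggering mechanism.

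**Theorem 3.** *Let $m=2$, $c_2,c_3\le c_1/100$, $q(0)=c_1\sigma(0)$, and $\dot q(0)=-c_1^2\sigma(0)$. The continuous-time law keeps $h_1,\dots,h_5$ nonnegative, but no schedule for (6) is safe. Moreover, for each $\delta>0$, no schedule with dwell-time at least $\delta$ is safe from any sufficiently close value of $(\sigma,q,\dot q)(0)$.*

Since $h_4=c_2h_3-h_5$, these nearby states include states at which all five barriers are strictly positive.

*Proof.* The continuous-time solution is $\sigma(0)e^{-c_1t}$, along which $h_3=h_4=h_5=0$. Rescale so that $c_1=\sigma(0)=1$, and put $p=-\dot q$. Then

$$\dot p=-U,\qquad U^*=a_0\sigma-a_1q+a_2p,\qquad \dot h_4+c_3h_4=U^*-U,$$

where $a_0\le a_1\le0.0201$, $1\le a_2\le1.02$, and $a_2-10a_1\ge0.8$. Suppose a safe schedule exists, and let $t^*$ be the first time at which $p\le q/10$.

*Before $t^*$.* Here $U^*\ge0.8p>0$. So $p$ decreases, and $U\ge0.8p(t_j)\ge0.8p$ on each hold. It follows that

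$$\dot U^*=-a_0q+a_1p-a_2U<0.$$

Thus $U^*-U<0$ inside each hold, which gives $h_4<0$ and $h_3<0$ for $0<t\le t^*$.

If $t^*$ were infinite, $e^{c_2t}h_3$ would be negative and decreasing. Then $D(e^t\sigma)=e^th_3\to-\infty$, contradicting safety. Hence $t^*$ is finite. On $[0,t^*]$, the signs of $h_3=\sigma-q$ and $h_4=p-q+c_2h_3$ give

$$q>0,\qquad 0\le\sigma\le q,\qquad p\le1.01q.$$

On a hold that starts at $t_j<t^*$, we have $U\le1.02\,p(t_j)$ and

$$q(t)\ge q(t_j)-\frac{p(t_j)^2}{2U}\ge0.36\,p(t_j).$$

So $U\le3q$. Therefore $D(p/q)\ge-3$ and $D(\sigma/q)\le-1+p/q$ before $t^*$. Since $p/q$ goes from $1$ to $0.1$, we get $t^*\ge0.3$ and $(p/q)(t^*-y)\le0.1+3y$. Consequently,

$$\frac{\sigma(t^*)}{q(t^*)}\le1-\int_0^{0.3}(0.9-3y)\,dy=0.865. \tag{21}$$

*After $t^*$.* Let $Q(t)=\max_{[t^*,t]}q$. We claim that $p\le Q/10$ on $[t^*,t^*+0.98]$. This holds on a hold already in progress at $t^*$, because $p$ decreases there. On any later hold, within this interval, $\sigma\ge0$ gives

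$$p(t_j+y)\le(1-a_2y)\,p(t_j)+a_2y\,\frac{a_1}{a_2}\,q(t_j).$$

The right side is a convex combination, since $a_2y\le1$. Also $a_1/a_2<1/10$. The claim follows by induction over the events.

Integrating $\dot q=-p$ from a time at which $Q(t)$ is attained gives $q(t^*+y)\ge q(t^*)(1-y/10)$. The integral of $q$ over $[t^*,t^*+0.98]$ therefore exceeds $0.93\,q(t^*)$. By (21), $\sigma$ becomes negative, a contradiction.

For the last statement, suppose there were safe schedules with dwell-time at least $\delta$ from a sequence of states converging to the given one. Along a subsequence, each event time converges in $[0,\infty]$, with absent events counted as infinite. The finite limits form a schedule with dwell-time at least $\delta$. The solutions of (4) converge locally uniformly, so this schedule is safe from the given state, which is impossible. ∎

### D. Stability Analysis

**Theorem 4.** *Let $b^*=\alpha\pi^2/(2s_{\rm r}^2)$. Under the schedules of Theorem 1(i) and Theorem 2(i),*

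$$\Phi(t)\le M\Phi(0)e^{-b^*t},$$

*where $M$ depends only on the gains and on $\alpha,\beta,k,s_{\rm r}$. No safe input, digital or continuous, gives $\Phi(t)=O(e^{-bt})$ with $b>b^*$.*

*Proof.* The last event $t_N$ is preceded by at most $n$ holds. Their lengths are bounded in terms of the gains, by Proposition 1 or Theorem 2. Hence $z=(\sigma,\dots,\sigma^{(m)})$ satisfies $|z(t)|^2\le C|z(0)|^2\le C'\Phi(0)$ on $[0,t_N]$, and $z=0$ afterwards.

For $V=\frac12\int_0^sh^2dx$, (1) gives

$$\dot V=\frac\alpha k\,h(0,t)\,q-\alpha\int_0^sh_x^2\,dx.$$

Since $h(s,t)=0$ and $s\le s_{\rm r}$, we have $h(0,t)^2\le s_{\rm r}\int h_x^2$ and $\int h_x^2\ge\frac{\pi^2}{4s_{\rm r}^2}\int h^2$. Thus $\dot V\le\alpha s_{\rm r}q^2/(4k^2)$ before $t_N$, and $\dot V\le-b^*V$ after $t_N$. By (3), $(s-s_{\rm r})^2\le C(\sigma^2+V)$. This proves the estimate.

Now take any safe stabilizing input. Since $s_0<s_{\rm r}$, the interface moves, so $h(\cdot,t')\not\equiv0$ at some time $t'>0$. Put $s'=s(t')$, $\omega=\pi/(2s')$, and $W(t)=\int_0^{s'}h\cos(\omega x)\,dx$. By Lemma 1, for $t\ge t'$,

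$$\dot W=\frac\alpha kq+\alpha\omega\,h(s',t)-\alpha\omega^2W\ge-\alpha\omega^2W.$$

So $\Phi(t)\ge ce^{-2\alpha\omega^2t}$ for $t\ge t'$, with some $c>0$. Also $h(\cdot,t)\not\equiv0$ at all later times, so $t'$ can be taken arbitrarily large. Then $2\alpha\omega^2\to b^*$, which excludes every $b>b^*$. ∎

## V. Numerical Example

The following values are evaluated from the formulas above. Take $m=1$ with the gains used in [10], $c_1=3.2\times10^{-3}\,\mathrm s^{-1}$ and $c_2=5\times10^{-3}\,\mathrm s^{-1}$. For [10] we use its trigger parameters $\delta_1=10$ and $\delta_2=0.3$ or $0.7$.

| | Mechanism of [10] | Mechanism (9) |
|---|---|---|
| Largest $q(0)/\sigma(0)$ covered | $3.2\times10^{-3}\,\mathrm s^{-1}$ | $14.1\times10^{-3}\,\mathrm s^{-1}$ |
| Guaranteed dwell-time | 30 s or 56 s | 141 s |
| Number of events | infinite, at most 712.5 s apart | at most 3 |

From rest, (9) gives $t_2=t_1+\tau$ and $t_1t_2=2/(c_1c_2)$. The events occur at approximately $0$, $290$, and $431$ s, whatever the material, the initial temperature, and the setpoint.

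For $m=2$, equal gains $c$, and an actuator at rest, measure time in units of $1/c$. A four-event schedule is obtained from

$$t_3-t_2=\tau\approx0.416,\qquad t_1t_2t_3=6,\qquad \Big(\frac{t_1^3}6+\frac{3t_1^2}2+3t_1\Big)(t_2-t_1)(t_3-t_1)=t_2t_3.$$

These equations have the solution $(t_1,t_2,t_3)\approx(1.31,\,1.94,\,2.36)$.

## VI. Conclusion

Under the gain condition (11), the unchanged nonovershooting law stabilizes the Stefan system safely with $m+2$ events. From rest, no piecewise constant input uses fewer, and no safe input has a better decay exponent. For a first-order actuator, the safe range of initial states and the best dwell-time on that range are determined exactly. Keeping the auxiliary barrier nonnegative forces infinitely many events.

As in [10], the model and the event detection are taken to be exact. The last hold ends on the boundary of the safe set, and robustness to timing errors is not addressed here. For $m\ge2$, the triggering levels come from an existence proof, and the exact set of states that admit a safe schedule for fixed gains remains open.
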